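# Wasserstein ABC for Model Selection with Heavy Tails: a Laplace Limit and the Cost of Not Taking Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact Bayes factors do not change when the data are transformed monotonically, yet approximate Bayesian computation (ABC) with the Wasserstein distance is reported to select heavy-tailed models more reliably after taking logarithms. This paper determines what the untransformed algorithm computes and what omitting the logarithm costs. For $n$ independent positive observations with tail index $\alpha\in(1,2)$, we find the logarithmic asymptotics of the acceptance probability at tolerances below the sampling noise. Down to the tolerance $n^{-(2\alpha-1)/(2\alpha+2)}$, the accept–reject rule behaves as an exponential kernel and the ABC posterior is asymptotically Laplace. Below that tolerance, local likelihood ratios are asymptotically exact. For two models at distance $n^{-1/2}$, the logarithm of the number of simulations per accepted draw therefore has a threshold at $n^{(2-\alpha)/(2+2\alpha)}$. Below the threshold ABC returns the prior model probabilities, and above it ABC returns the exact Bayes factor. On the logarithmic scale, any diverging number of simulations per accepted draw suffices.

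## 1 Introduction

ABC compares models by how often each one generates data close to the observations. Measuring closeness by a distance between empirical distributions removes the need for summary statistics. It still leaves a choice that exact inference does not have, namely the scale on which the data are recorded.

Grazian (2024) shows that this choice matters for model selection. Her toad movement models have stable steps with index between 1 and 2. Following Drovandi and Frazier (2022), she computes the Wasserstein distance both on the displacements and on their logarithms. Taking logarithms raises the average posterior probability of the correct model from 0.784 to 0.926 for one model, and from 0.732 to 0.909 for another.

For i.i.d. data, both versions of the algorithm converge to the exact posterior as the tolerance vanishes (Bernton et al., 2019). The difference between them is therefore one of cost. We ask how many simulations it takes to make up for the missing logarithm, and what the algorithm returns with fewer.

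For i.i.d. data with tail index $\alpha\in(1,2)$, the number required is a stretched exponential in $n$, with exponent $(2-\alpha)/(2+2\alpha)$. With a smaller budget, and a tolerance below the sampling noise, almost all of the tolerance is spent on matching the largest observations. The remaining observations then face a linear penalty, and the posterior has a Laplace shape. We know of no earlier result giving either this limit or this threshold.

Section 2 fixes notation and reviews earlier asymptotic results. Section 3 states the theorems, Section 4 applies them to stable step lengths, and Section 5 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Notation and Setting

Let $\{P_\theta:\theta\in\Theta\}$ be distributions on $(0,\infty)$ with densities $f_\theta$, distribution functions $F_\theta$ and quantile functions $Q_\theta$, where $\Theta\subset\mathbb R^d$ is compact. The data $y=(y_1,\dots,y_n)$ are i.i.d. from $P_{\theta_0}$, with $\theta_0$ interior to $\Theta$. We write $f,F,Q$ for the functions at $\theta_0$, and $a_n\ll b_n$ for $a_n/b_n\to0$.

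There are finitely many models $M_k$, each with prior probability $\pi(M_k)>0$. Model $M_k$ restricts $\theta$ to $\Theta_k=\Theta\cap E_k$, where $E_k$ is an affine subspace of dimension $d_k\ge0$. Its prior has a bounded density $\pi_k$ on $\Theta_k$, continuous and positive at $\theta_0$ if $\theta_0\in\Theta_k$. When $d_k=0$, integration over $E_k$ means evaluation at its single point.

For a sample $z$ of size $n$ simulated from $P_\theta$, define
$$
\mathcal W_1(y,z)=\frac1n\sum_{i=1}^n|y_{(i)}-z_{(i)}|,\qquad
\mathcal L_\varepsilon(\theta)=\mathbb P_\theta\{\mathcal W_1(y,z)\le\varepsilon\mid y\},\qquad
m_k(\varepsilon)=\int_{\Theta_k}\mathcal L_\varepsilon\,\pi_k .
$$
ABC-Wass gives $M_k$ a posterior probability proportional to $\pi(M_k)m_k(\varepsilon)$. Within $M_k$, its posterior density is proportional to $\mathcal L_\varepsilon\pi_k$. ABC-Wass (log) is the same procedure applied to $\log y_i$ and $\log z_i$.

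### 2.2 Approximate Bayesian Computation

The concentration results of Bernton et al. (2019) and Legramanti et al. (2025), and the consistency theorem of Grazian (2024), use tolerances above the sampling noise of the distance. For tail index $\alpha\in(1,2)$, this noise has order $n^{1/\alpha-1}$ (del Barrio et al., 1999). We work below that level, where acceptance is rare even at the true parameter.

Limiting shapes are known for a fixed number of summaries. Depending on the tolerance, the posterior is uniform on an ellipsoid, Gaussian, or intermediate between the two (Frazier et al., 2018). The closest precursor of our result is Lawless et al. (2023), where finitely many slowly converging summaries change the shape of the posterior. Here the extreme order statistics play the part of the slow summaries. Their effective number diverges and is itself determined by the tolerance.

Exponential weights also appear in Miller and Dunson (2019), who give the tolerance an exponential distribution. In our setting they arise from a fixed threshold. The mechanism is the equivalence of ensembles of statistical mechanics; see Diaconis and Freedman (1987) for its classical form. The acceptance probability is a small ball probability with a random center, and Dereich and Lifshits (2005) study such probabilities for Gaussian measures.

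## 3 Approximate Bayesian Computation for Model Selection with Heavy Tails

### 3.1 Theoretical results

We use the following assumptions.

**(A1)** (Tail Behavior): $f$ is bounded, positive and continuous. For some $\alpha\in(1,2)$, $x^{1+\alpha}f(x)$ has a finite positive limit as $x\to\infty$. For large $x$, $f''(x)$ exists and is $O(x^{-3-\alpha})$.

**(A2)** (Smooth Quantiles): For $\theta$ near $\theta_0$, the gradient $\nabla_\theta Q_\theta(u)$ is continuous in $(\theta,u)$, and $|\nabla_\theta Q_\theta|\le C(1+Q_\theta)\log(2+Q_\theta)$.

**(A3)** (Identifiability): $\inf_{|\theta-\theta_0|\ge\eta}\|F_\theta-F\|_\infty>0$ for every $\eta>0$, and
$$
\|t\|_W:=\int_0^1|t^T\nabla_\theta Q_{\theta_0}(u)|\,du>0\qquad\text{for }t\ne0 .
$$

**(A4)** (Smooth Likelihood Ratio): For $\theta$ near $\theta_0$, $|\partial_x\log\{f_\theta(x)/f(x)\}|\le C|\theta-\theta_0|/(1+x)$.

Assumption (A1) gives a finite mean and an infinite variance. Assumptions (A2) and (A4) allow the tail index to be one of the parameters. The norm $\|t\|_W$ is the first-order approximation to $\mathcal W_1(P_{\theta_0+t},P_{\theta_0})$.

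In the three theorems, $\varepsilon_n>0$ is deterministic. They remain valid if the algorithm uses a data-dependent tolerance $\hat\varepsilon_n$ with $\hat\varepsilon_n/\varepsilon_n\overset p\to1$.

**Theorem 3.1 (Acceptance Probability).** *There is a constant $\kappa_\alpha\in(0,\infty)$, depending only on $\alpha$, with the following property. If (A1) holds and $n^{-1}\ll\varepsilon_n\ll n^{1/\alpha-1}$, then*
$$
\frac{-\log\mathcal L_{\varepsilon_n}(\theta_0)}{L_n}\overset p\to1,\qquad L_n:=\kappa_\alpha\,n\{1-F(n\varepsilon_n)\}.
$$

The proof is in Appendix A. Up to the constant, $L_n$ is the expected number of observations that individually exceed the total allowance $n\varepsilon_n$.

Now set
$$
\beta_n=\frac{\alpha L_n}{\varepsilon_n},\qquad \varepsilon_n^*=n^{-(2\alpha-1)/(2\alpha+2)} .
$$
We have $n^{-1/2}\ll\varepsilon_n^*\ll n^{1/\alpha-1}$, and $\beta_n\asymp\sqrt n$ when $\varepsilon_n=\varepsilon_n^*$.

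**Theorem 3.2 (Laplace Limit).** *Assume (A1)–(A3) and $\varepsilon_n^*\ll\varepsilon_n\ll n^{1/\alpha-1}$. Then*
$$
\sup_{\theta\in\Theta}\left|\frac{\mathcal L_{\varepsilon_n}(\theta)}{\mathcal L_{\varepsilon_n}(\theta_0)}-e^{-\beta_n\|\theta-\theta_0\|_W}\right|\overset p\to0 .
$$
*If $\theta_0\in\Theta_k$, put $\Omega_k=\int_{E_k-\theta_0}e^{-\|t\|_W}dt$. Then*
$$
\beta_n^{d_k}\,\frac{m_k(\varepsilon_n)}{\mathcal L_{\varepsilon_n}(\theta_0)}\overset p\to\pi_k(\theta_0)\,\Omega_k ,
$$
*and the ABC posterior of $\beta_n(\theta-\theta_0)$ under $M_k$ converges in total variation, in probability, to the law with density $e^{-\|t\|_W}/\Omega_k$. If $\theta_0\notin\Theta_k$, then $m_k(\varepsilon_n)/\mathcal L_{\varepsilon_n}(\theta_0)=O_p(e^{-c\beta_n})$ for some $c>0$.*

The proof is in Appendix D and uses the lemmas of Appendices B and C. The posterior width $1/\beta_n$ is much smaller than the tolerance and much larger than $n^{-1/2}$. The Bayes factor of $M_j$ against $M_k$, when both contain $\theta_0$, is asymptotic to the deterministic sequence
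$$
\frac{\pi_j(\theta_0)\,\Omega_j}{\pi_k(\theta_0)\,\Omega_k}\;\beta_n^{\,d_k-d_j}.
$$
Thus the posterior concentrates on the correct models of smallest dimension. The penalty per extra parameter is $\beta_n$, in place of the usual $\sqrt n$.

**Theorem 3.3 (Local Exactness).** *Assume (A1), (A4) and $\varepsilon_n\ll\varepsilon_n^*$. For every $R>0$,*
$$
\sup_{|\theta-\theta_0|\le R/\sqrt n}\left|\log\frac{\mathcal L_{\varepsilon_n}(\theta)}{\mathcal L_{\varepsilon_n}(\theta_0)}-\sum_{i=1}^n\log\frac{f_\theta(y_i)}{f(y_i)}\right|\overset p\to0 .
$$

The proof is in Appendix E. Exactness already holds at some tolerances with $\sqrt n\,\varepsilon_n\to\infty$.

### 3.2 Percentile thresholds

In practice one retains a small fraction $q_n$ of the simulations. Let $\hat\varepsilon_n$ be the smallest $\varepsilon$ with $\sum_k\pi(M_k)m_k(\varepsilon)\ge q_n$. Rejection ABC then uses $1/q_n$ simulations per accepted draw on average.

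**Corollary 3.4 (Cost of Omitting the Logarithm).** *Assume (A1)–(A4). Let $M_1$ be $\theta=\theta_0$, and let $M_2$ have any prior supported on $|\theta-\theta_0|\le R/\sqrt n$. Give each model prior probability $1/2$. Let $q_n\to0$ and $\zeta=(2-\alpha)/(2+2\alpha)$. For data from either model, the following limits hold in probability.*

1. *If $\log(1/q_n)\ll n^\zeta$, the ABC-Wass probability of each model tends to $1/2$.*
2. *If $\log(1/q_n)\gg n^\zeta$, the ratio of the ABC-Wass Bayes factor to the exact Bayes factor tends to $1$.*
3. *For ABC-Wass (log), this ratio tends to $1$ however slowly $q_n$ tends to $0$.*

**Corollary 3.5 (Polynomial Budgets).** *Assume (A1)–(A3), with the fixed priors of Section 2.1 and at least one model containing $\theta_0$. Let $d_*$ be the smallest dimension of such a model. If $q_n=n^{-a}$ with $a>d_*(1-1/\alpha)$, then the conclusions of Theorem 3.2 hold with*
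$$
L_n\sim\{a-d_*(1-1/\alpha)\}\log n,\qquad \beta_n^{-1}\asymp n^{1/\alpha-1}(\log n)^{-1-1/\alpha}.
$$

Both corollaries are proved in Appendix E. By the second, raising the degree $a$ of the budget improves only the constant in the posterior width.

## 4 Stable Step Lengths

Let $P_\theta$ be the law of the absolute value of a variable with characteristic function $e^{-|\gamma t|^\alpha}$. Let $\theta=(\alpha,\gamma)$ range over a compact subset of $(1,2)\times(0,\infty)$. These are the step lengths of the toad models. We check (A1)–(A4).

The density is positive and smooth in $(\theta,x)$ for $x\ge0$. Rotate the Fourier inversion integral by $\omega=e^{i\pi/4}$ and put $w=(\gamma/x)^\alpha$. This gives
$$
xf_\theta(x)=\frac2\pi\operatorname{Re}\left\{\omega\int_0^\infty e^{i\omega s-w\omega^\alpha s^\alpha}ds\right\}.
$$
The right side is smooth in $(\alpha,w)\in(1,2)\times[0,\infty)$. At $w=0$ it vanishes and has $w$-derivative $\frac2\pi\Gamma(1+\alpha)\sin(\pi\alpha/2)>0$. Hence $f_\theta(x)=x^{-1}w\,\Psi(\alpha,w)$ with $\Psi$ smooth and positive.

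Differentiating this expression gives (A1), (A4) and $|\nabla_\theta f_\theta(x)|\le Cf_\theta(x)\log(2+x)$. Assumption (A2) follows from
$$
\nabla_\theta Q_\theta=\frac1{f_\theta(Q_\theta)}\int_{Q_\theta}^\infty\nabla_\theta f_\theta .
$$
We have $\partial_\gamma Q=Q/\gamma$, while $\partial_\alpha Q/Q\to-\infty$ as $u\to1$. The two derivatives are therefore linearly independent. Together with identifiability and compactness, this gives (A3).

For the value $\alpha=1.7$ used in the toad study, the width in Corollary 3.5 is $n^{-7/17}$ up to logarithms, and $\zeta=1/18$. The exponent $\zeta$ increases to $1/4$ as $\alpha$ decreases to $1$.

## 5 Conclusion

With infinite variance, the scale of the data determines both the form and the cost of Wasserstein ABC. On the original scale there is a range of tolerances in which the posterior is Laplace, and contiguous models can be compared only at stretched-exponential cost. Taking logarithms removes this cost.

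The results have three limitations. They concern independent observations, so they cover the toad step lengths but not the dependent trajectories with returns. Theorem 3.3 is local, and we have not described the limit at $\varepsilon_n\asymp\varepsilon_n^*$. Finally, $\kappa_\alpha$ is not explicit and $\zeta$ is small for $\alpha$ near 2, so the theorems do not quantify the effect at moderate sample sizes.

## Appendix A: Proof of Theorem 3.1

The following conventions hold in all appendices. Change the unit of measurement so that $f(x)\sim\alpha x^{-1-\alpha}$. The symbols $\mathbb P,\mathbb E$ refer to simulation given $y$, from $P_{\theta_0}$ unless stated otherwise. Expectation over the data is $E_y$, and "with high probability" also refers to the data. Put
$$
T=n\mathcal W_1(y,z),\qquad A_\theta(s)=\mathbb P_\theta(T\le s),\qquad A=A_{\theta_0},
$$
$$
r=n\varepsilon_n,\qquad \ell=nr^{-\alpha},\qquad h=r/\ell=r^{1+\alpha}/n .
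$$
The range in Theorem 3.1 is $r,\ell\to\infty$, and $\varepsilon_n^*$ corresponds to $h=\sqrt n$. We write $r'$ for $n$ times the tolerance actually used, so that $r'/r\overset p\to1$. When proving convergence in probability, we pass freely to subsequences along which earlier limits hold almost surely.

In Appendices A and B, all points are divided by $h$. The matching cost becomes $S=T/h$, and a sample has intensity $\rho_n(t)=nhf(ht)$. With $\rho(u)=\alpha u^{-1-\alpha}$, we have $\rho_n(t)\le C\rho(t/\ell)$ for all $t>0$. For fixed $\delta>0$, we also have $\rho_n(t)\sim\rho(t/\ell)$ uniformly on $t\ge\delta\ell$.

A sample is a Poisson process of intensity $\rho_n$ conditioned to have $n$ points. Write $\mathrm{Poi}(k;\mu)=e^{-\mu}\mu^k/k!$. The region $[\delta\ell,\infty)$ has mean count $\mu=o(n)$. On configurations with $k$ points in this region, the density of the sample relative to the Poisson process is
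$$
\mathrm{Poi}(n-k;n-\mu)/\mathrm{Poi}(n;n)\le1+o(1), \tag{1}
$$
uniformly in $k$. In particular, the two laws on this region are within $o(1)$ in total variation.

**Lemma A.1.** *If $r,\ell\to\infty$, then $\Xi_n:=-\ell^{-1}\log\mathbb Ee^{-S}\overset p\to\chi$, where $\chi\in(0,\infty)$ depends only on $\alpha$.*

*Proof.* For finite sets $Y,Z$ of equal size, let $w(Y,Z)=e^{-\mathrm{cost}(Y,Z)}$, where the cost is that of the optimal matching. Put $w(Y,Z)=0$ if the sizes differ. For an interval $I$, let $Y_I$ and $Z_I$ be the observed and simulated points in $I$. Let $\Pi_I$ be a Poisson process of intensity $\rho_n$ on $I$, and put
$$
\mu_I=\int_I\rho_n,\qquad p_I(Y)=\mathbb E\,w(Y,\Pi_I).
$$

**(i) Blocks.** Fix a small $\delta>0$ and an integer $b\ge2$. For $0\le j<b$, let $\mathcal I_j$ consist of the intervals $(j+kb,j+(k+1)b]$, $k\in\mathbb Z$, contained in $[\delta\ell,\ell/\delta]$. On these blocks,
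$$
p_I(Y)\ge e^{-b|Y|}\mathrm{Poi}(|Y|;\mu_I),\qquad\text{so}\qquad 0\le-\log p_I(Y)\le C_{\delta,b}(1+|Y|^2).
$$
Let $\Lambda_b(\varrho)$ be the mean of $-\log p_I(Y_I)$ when both processes are Poisson with constant intensity $\varrho$. Changing an intensity by a factor $1+o(1)$ changes the density of a $k$-point configuration by $e^{o(1)(1+k)}$. Hence $\Lambda_b$ is continuous. For Poisson data, the block at position $t$ has mean $\Lambda_b(\rho(t/\ell))+o(1)$, uniformly. By (1) and Chebyshev's inequality, for each $j$,
$$
-\frac1\ell\sum_{I\in\mathcal I_j}\log p_I(Y_I)\overset p\to\chi_{\delta,b}:=\frac1b\int_\delta^{1/\delta}\Lambda_b(\rho(u))\,du . \tag{2}
$$

**(ii) Upper bound for $\Xi_n$.** Let $(t_-,t_+]$ be the union of $\mathcal I_0$. Put $\nu=(2-\alpha)/3$ and $u_m=2^{-m}\delta$, and let $m_*$ be the first $m$ with $\ell u_m^\nu<1$. Extend $\mathcal I_0$ to a partition of $(0,\infty)$ as follows.

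- To the right of $t_+$, use unit intervals.
- For $0\le m<m_*$, divide the shell $(2^{-m-1}t_-,2^{-m}t_-]$ into $\lceil\ell u_m^\nu\rceil$ equal cells.
- Keep $I_*=(0,2^{-m_*}t_-]$ as one cell.

Let $e_k=k!\,e^kk^{-k}$, with $e_0=1$. This sequence increases, and $\log e_k\le1+\log(1+k)$. Restricting to simulations that have the same cell counts as $y$ gives
$$
\mathbb Ee^{-S}\ge e_n\prod_Ip_I(Y_I).
$$
By Jensen's inequality,
$$
-\log p_I(Y_I)\le-\log\mathrm{Poi}(|Y_I|;\mu_I)+c_I,
$$
where $c_I$ is the expected cost of matching $Y_I$ to equally many independent points with density $\rho_n/\mu_I$ on $I$.

The cost is the integral over $t\in I$ of the absolute difference between the two counts in $(t,\sup I]$. Given $|Y_I|$, these counts are i.i.d. binomial. Therefore
$$
E_yc_I\le\int_I\Big(2\int_t^{\sup I}\rho_n\Big)^{1/2}dt .
$$
We also use $-\log\mathrm{Poi}(k;\mu)\le\log e_k+(k-\mu)^2/\mu$.

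In shell $m$, each cell has $\mu_I\le Cu_m^{-\alpha-\nu}$. The mean of $-\sum\log p_I(Y_I)$ over the shell is thus at most
$$
C\ell u_m^\nu\log(1/u_m)+C\ell u_m^{1-(\alpha+\nu)/2}\le C\ell u_m^\nu\log(1/u_m).
$$
For the cell $I_*$,
$$
-\log\{e_np_{I_*}(Y_{I_*})\}\le(|Y_{I_*}|-\mu_{I_*})^2/\mu_{I_*}+c_{I_*}.
$$
The right side is nonnegative. Its mean is at most $1+C\ell^{3/2}u_{m_*}^{1-\alpha/2}\le C$, because $1-\alpha/2=3\nu/2$.

On a unit cell to the right, $c_I\le|Y_I|$, and the Poisson term has mean at most $\mu_I+\mu_I\log(1/\mu_I)+\mu_I^2$. These cells contribute at most $C\ell\delta^\alpha\log(1/\delta)$ in mean. Summing and using (2),
$$
\Xi_n\le\chi_{\delta,b}+R_n+o_p(1),\qquad R_n\ge0,\qquad\limsup_nE_yR_n\le C\delta^\nu\log(1/\delta), \tag{3}
$$
with $C$ independent of $\delta$ and $b$.

**(iii) Lower bound for $\Xi_n$.** In this part, $c_\delta$ and $C_\delta$ depend only on $\delta$ and $\alpha$. Let $N$ count the observations above $\delta\ell-1$. Then $N\le C_\delta\ell$ with high probability.

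Let $n_j$ count the pairs $(y_{(i)},z_{(i)})$ separated by an endpoint of a block of $\mathcal I_j$. A pair of length $x\ge1$ straddles at most $2x$ integers. A shorter pair straddles at most one, and can be counted only if its observation is among those $N$. Hence $\sum_jn_j\le2S+N$, and some $j$ has $n_j\le(2S+N)/b$.

Put $s=b^{-2}$ and
$$
w^*(Y,Z)=\sum_{Y'\subset Y,\ Z'\subset Z}s^{|Y\setminus Y'|+|Z\setminus Z'|}\,w(Y',Z').
$$
Deleting the separated pairs shows that $e^{-S}s^{2n_j}\le\prod_{I\in\mathcal I_j}w^*(Y_I,Z_I)$. With $\eta_b=8b^{-1}\log b$, it follows that
$$
e^{-(1+\eta_b)S}\le e^{\eta_bN/2}\sum_{j=0}^{b-1}\prod_{I\in\mathcal I_j}w^*(Y_I,Z_I). \tag{4}
$$

The multivariate Mecke formula for Poisson processes gives
$$
\mathbb E\,w^*(Y,\Pi_I)=e^{s\mu_I}\sum_{Y'\subset Y}s^{|Y\setminus Y'|}p_I(Y').
$$
For $t\in I\setminus Y'$, its one-point version gives
$$
\begin{aligned}
(|Y'|+1)\,p_I(Y'\cup\{t\})&=\int_I\mathbb E\,w(Y'\cup\{t\},\Pi_I\cup\{x\})\rho_n(x)\,dx\\
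&\ge p_I(Y')\int_Ie^{-|x-t|}\rho_n(x)\,dx\ \ge\ c_\delta\,p_I(Y').
\end{aligned}
$$
Iterating, $p_I(Y')\le(|Y|/c_\delta)^{|Y\setminus Y'|}p_I(Y)$. Consequently,
$$
\mathbb E\,w^*(Y,\Pi_I)\le p_I(Y)\exp\{s\mu_I+s|Y|^2/c_\delta\}.
$$
By the law of large numbers, as in (i), these exponents at $Y=Y_I$ sum over $\mathcal I_j$ to at most $C_\delta\ell/b$ with high probability.

Take expectations in (4), using (1) and (2). Since $(\mathbb Ee^{-S})^{1+\eta_b}\le\mathbb Ee^{-(1+\eta_b)S}$, we obtain
$$
(1+\eta_b)\,\Xi_n\ge\chi_{\delta,b}-C_\delta\eta_b-o_p(1). \tag{5}
$$

**(iv) The limit.** Choose $\delta_m\to0$, and then $b_m\to\infty$ with $C_{\delta_m}\eta_{b_m}\to0$. By (3), $\Xi_n$ is bounded in probability, so by (5) the numbers $\chi_{\delta_m,b_m}$ are bounded. Let $\chi$ be a limit point. Then (3), Markov's inequality and (5) give $\Xi_n\overset p\to\chi$. The construction of $\chi$ involves only $\alpha$.

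To see that $\chi>0$, divide $[\ell,2\ell]$ into intervals of length 3. With high probability, at least $c\ell$ of them have an observation in their middle third. Each such interval that contains no simulated point adds at least 1 to $S$. Under the Poisson law these events are independent, with probabilities bounded below. By (1), $\mathbb Ee^{-S}\le2e^{-c'\ell}$. ∎

*Proof of Theorem 3.1.* For $\lambda>0$, apply the lemma with $r\lambda^{-1/(1+\alpha)}$ in place of $r$. This replaces $h$ by $h/\lambda$ and $\ell$ by $\ell\lambda^{\alpha/(1+\alpha)}$, so
$$
\ell^{-1}\log\mathbb Ee^{-\lambda\ell T/r}\overset p\to-\chi\lambda^{\alpha/(1+\alpha)} .
$$
The limit is differentiable in $\lambda$. Under the law tilted by $e^{-\lambda\ell T/r}$, the variable $T/r$ therefore converges to $\frac{\alpha\chi}{1+\alpha}\lambda^{-1/(1+\alpha)}$, and this takes every positive value. Chernoff's upper bound and the change-of-measure lower bound then give, for every $u>0$,
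$$
\ell^{-1}\log A(ur)\overset p\to\psi(u):=\inf_{\lambda>0}\{\lambda u-\chi\lambda^{\alpha/(1+\alpha)}\}=-\kappa_\alpha u^{-\alpha}, \tag{6}
$$
where $\kappa_\alpha=\alpha^\alpha\{\chi/(1+\alpha)\}^{1+\alpha}$. By monotonicity, the convergence is locally uniform in $u$. Since $L_n\sim\kappa_\alpha\ell$, the theorem follows. ∎

## Appendix B: Small Changes of the Tolerance

The limit (6) leaves an error $e^{o(\ell)}$, which is too large to identify a posterior. The next lemma removes this error from ratios.

**Lemma B.1.** *Assume (A1) and $r,\ell\to\infty$. Locally uniformly in $x\in\mathbb R$,*
$$
A(r'-nx/\beta_n)/A(r')\overset p\to e^{-x}. \tag{7}
$$
*Moreover, with high probability, for all $x\ge0$,*
$$
A(r'-x)\le Ce^{-cx/h}A(r'),\qquad A(r'+x)\le Ce^{Cx/h}A(r'). \tag{8}
$$

*Proof.* Put $a(s)=\mathbb P(S\le s)=A(sh)$. We show that, for fixed $x>0$,
$$
\sup_{1/4\le u\le3}\left|\frac{a(u\ell-x)}{a(u\ell)}-e^{-x\psi'(u)}\right|\overset p\to0 . \tag{9}
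$$
This gives (7), because $A$ is monotone and $n/\beta_n\sim h/\psi'(1)$. Iterating (9) with $x=1$ gives (8) for $x\le r/4$. For larger $x$, the first bound in (8) follows, with a smaller $c$, from monotonicity and $A(r'-x)=0$ for $x>r'$. The second follows from $A(r')\ge e^{-C\ell}$.

**(i) Isolated observations.** Fix a large $g$ and put $u_g=g^{1/(1+\alpha)}$. On $[u_g\ell,2u_g\ell]$, the intensity lies between $c/g$ and $C/g$. Let $\mathcal J$ be the set of indices $i$ such that $y_{(i)}$ lies in this interval and no other observation is within distance $2g$ of it.

Divide the interval into pieces of length $5g$, and count those that contain a single observation, located in the middle fifth. By (1) and the law of large numbers, with high probability,
$$
cu_g\ell/g\le|\mathcal J|\le C_g\ell,
$$
where $c$ does not depend on $g$.

The cells $[y_{(i)}-g,y_{(i)}+g]$, $i\in\mathcal J$, are disjoint. Call $i\in\mathcal J$ *good* if its cell contains $z_{(i)}$ and no other simulated point. This holds whenever $|z_{(j)}-y_{(j)}|\le g$ for $j=i-1,i,i+1$. If $S\le3\ell$, at most $3\ell/g$ indices violate that inequality. For $g$ large enough, the number $G$ of good indices therefore satisfies $G\ge\ell/g$ on $\{S\le3\ell\}$.

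Condition on the set of good indices and on the other simulated order statistics. Moving a good point within its cell changes neither the ordering nor the good set. The good points are thus conditionally independent, with densities proportional to $\rho_n$ on their cells.

For good $i$, the distance $|z_{(i)}-y_{(i)}|$ has density proportional to
$$
\rho_n(y_{(i)}+t)+\rho_n(y_{(i)}-t)=2\rho_n(y_{(i)})\{1+O(\ell^{-2})\},\qquad0\le t\le g,
$$
by the bound on $f''$. Let $S_0$ be the cost of the remaining pairs, and let $H_m$ be the distribution function of a sum of $m$ independent uniform variables on $[0,g]$. Since $G\le C_g\ell$, uniformly in $s$,
$$
a(s)=\{1+O(\ell^{-1})\}\,\tilde a(s),\qquad\tilde a(s):=\mathbb E\,H_G(s-S_0).
$$
If $S_0\le3\ell$, placing the good points at the centers of their cells shows that $G\ge\ell/g$.

**(ii) Concentration of the slope.** The function $H_m$ is log-concave. By Cramér's theorem, $m^{-1}\log H_m(mv)\to-J(v)$ for $0<v<g/2$. Here $-J'$ is continuous and decreases strictly from $\infty$ to $0$. Concavity then gives
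$$
(\log H_m)'(mv)\to-J'(v).
$$

Take $u_n\to u$ in $[1/4,3]$ and put $s=u_n\ell$. Define $v_*$ by $-J'(v_*)=\psi'(u)$. Let $\tilde{\mathbb P}$ be $\mathbb P$ reweighted by $H_G(s-S_0)/\tilde a(s)$, and put $V=(s-S_0)/G$. We claim that $V\to v_*$ in $\tilde{\mathbb P}$-probability.

Fix a small $\eta>0$ and put $\sigma=\min(\eta/g,1/8)$. Shifting $s$ by $\sigma\ell$ changes $V$ by at most $\eta$.

On $\{V\le v_*-2\eta\}$, the slope of $\log H_G$ along the upward shift is at least some $\lambda_+>\psi'(u)$, for large $n$. By (6) and the concavity of $\psi$,
$$
\tilde{\mathbb P}(V\le v_*-2\eta)\le e^{-\lambda_+\sigma\ell}\,\frac{\tilde a(s+\sigma\ell)}{\tilde a(s)}\le e^{-\{\lambda_+-\psi'(u)\}\sigma\ell+o(\ell)}\to0 .
$$
On $\{V\ge v_*+2\eta\}$, the slope along the downward shift is at most some $\lambda_-<\psi'(u)$. Hence
$$
\tilde{\mathbb P}(V\ge v_*+2\eta)\le e^{\lambda_-\sigma\ell}\,\frac{\tilde a(s-\sigma\ell)}{\tilde a(s)}\le e^{-\{\psi'(u)-\lambda_-\}\sigma\ell+o(\ell)}\to0 .
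$$
This proves the claim.

The ratio $H_G(s-S_0-x)/H_G(s-S_0)$ is at most 1, and by the claim it tends to $e^{-x\psi'(u)}$ in $\tilde{\mathbb P}$-probability. Its $\tilde{\mathbb P}$-mean is $\tilde a(s-x)/\tilde a(s)$. Since the sequence $u_n$ was arbitrary, (9) follows. ∎

## Appendix C: The Accepted Samples

We next control an accepted sample without losing the factor $1/A(s)$. The tool is the four functions theorem of Ahlswede and Daykin (1978), in the form of Karlin and Rinott (1980, Theorem 2.1). If nonnegative measurable functions on $\mathbb R^n$ satisfy
$$
g_1(u)\,g_2(u')\le g_3(u\wedge u')\,g_4(u\vee u')\quad\text{for all }u,u',
$$
then $\int g_1\int g_2\le\int g_3\int g_4$. Minima, maxima and inequalities between vectors are coordinatewise.

We also use an elementary fact. If $\xi_n,\xi_n'$ are i.i.d. in a separable metric space and their laws are tight, then for every $\eta>0$,
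$$
1/\Pr\{\operatorname{dist}(\xi_n,\xi_n')<\eta\mid\xi_n\}=O_p(1). \tag{10}
$$
Indeed, cover a compact set of probability at least $1-\delta$ by $m$ sets of diameter less than $\eta$. The conditional probability is then below $t$ with probability at most $\delta+mt$.

Return to undivided coordinates. Let $v$ and $U$ be the increasing rearrangements of $1-F(y_i)$ and $1-F(z_i)$. Put $X(u)=Q(1-u)$, extended by $0$ for $u\ge1$. For an increasing vector $u$, define
$$
T(u)=\sum_i|X(u_i)-X(v_i)|,\qquad T^\circ(u)=\sum_i\left|\log\frac{1+X(u_i)}{1+X(v_i)}\right|,\qquad D(u)=\max_i|u_i-i/n| .
$$
Without an argument, these functions are evaluated at $U$.

**Lemma C.1.** *Assume (A1) and fix $a\in(0,1]$. There are nonnegative functions $p_n,b_n$ of the data with $1/p_n=O_p(1)$ and $E_yb_n\le Ca\sqrt n$, where $C$ does not depend on $a$, such that for all $s,x\ge0$,*
$$
\mathbb P(T\le s,\ D>x+n^{-1/2})\le4p_n^{-1}e^{-2nx^2}A(s), \tag{11}
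$$
$$
\mathbb P(T\le s,\ T^\circ>2b_n+2x)\le2p_n^{-1}A(s-x). \tag{12}
$$

*Proof.* Let $\tau=a/\sqrt n$ and $\phi(t)=t+\tau t^{1/4}$. Apply $\phi$ to vectors coordinatewise, and write $\phi^{k}$ for its iterates. Define
$$
p_n=\mathbb P\{\phi^{-1}(v)\le U\le\phi(v)\},\qquad b_n=T^\circ(\phi^2(v))+T^\circ(\phi^{-2}(v)).
$$

**(i) Bounds for $b_n$ and $p_n$.** For $t\le1$ we have $|\phi^{\pm2}(t)-t|\le3\tau t^{1/16}$. Write $T^\circ$ as the integral of the absolute difference of two counting functions against $dx/(1+x)$. This gives
$$
E_yb_n\le6n\tau\int_0^\infty\frac{\{1-F(x)\}^{1/16}}{1+x}\,dx\le Ca\sqrt n .
$$

The event defining $p_n$ is $\max_i\sqrt n\,|U_i-v_i|/(U_i\wedge v_i)^{1/4}\le a$. Let $\xi^U$ interpolate linearly the values $\sqrt n\,(U_i-i/n)/(i/n)^{1/4}$ at the points $i/n$, with $\xi^U(0)=0$. Define $\xi^v$ likewise.

These processes are tight in $C[0,1]$. To see this, represent uniform order statistics by partial sums of exponential variables. Donsker's theorem applies away from 0, and the Hájek–Rényi inequality controls a neighborhood of 0.

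The maximum above equals $\|\xi^U-\xi^v\|_\infty+o_p(1)$ under the joint law of $(U,v)$. For $i\ge\log n$, this holds because $nU_i/i$ and $nv_i/i$ tend to 1 uniformly. For $i<\log n$, all terms are $O_p(n^{-1/4}\log^2n)$. Now (10) gives $1/p_n=O_p(1)$.

**(ii) Comparison.** Let $p$ and $p^+$ be the densities of $U$ and $\phi(U)$. As $\phi$ is concave, the image of a uniform variable under $\phi$ has an increasing density on $(0,\phi(1))\supset(0,1)$. Increasing vectors are closed under $\wedge$ and $\vee$. Hence
$$
p(u)\,p^+(u')\le p(u\wedge u')\,p^+(u\vee u').
$$
The set $B=\{u':v\le u'\le\phi^2(v)\}$ has $p^+$-probability $p_n$. Suppose that measurable sets $E,E',E''$ satisfy $u\wedge u'\in E'$ and $u\vee u'\in E''$ for all $u\in E$ and $u'\in B$. The four functions theorem gives
$$
p_n\,\mathbb P(U\in E)\le\mathbb P(U\in E')\,\mathbb P(\phi(U)\in E''). \tag{13}
$$

For $u'\in B$, each coordinate of $u\wedge u'$ lies between $u_i$ and $v_i$. Thus $T(u\wedge u')\le T(u)$. Take
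$$
E''=\{\max_i(u_i-i/n)>x+\tau\},\qquad E'=\{T\le s\},\qquad E=E'\cap E''.
$$
Since $\phi(U)\le U+\tau$, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990) bounds the last factor in (13) by $2e^{-2nx^2}$. This is one half of (11).

Let $T^\circ_+(u)$ be the part of $T^\circ(u)$ from indices with $u_i>v_i$. Because $\log(1+x)$ is 1-Lipschitz,
$$
T(u)-T(u\wedge u')\ge T^\circ_+(u)-T^\circ(u')\ge T^\circ_+(u)-b_n .
$$
So (13) applies with $E=\{T\le s,\ T^\circ_+>b_n+x\}$, $E'=\{T\le s-x\}$ and $E''=\mathbb R^n$. This is one half of (12).

For the other halves, use $\phi^{-1}(U)$. The image of a uniform variable under $\phi^{-1}$ has a decreasing density on $(0,\phi^{-1}(1))$. The set $\{\phi^{-2}(v)\le u'\le v\}$ again has probability $p_n$. The same argument applies with $\wedge$ and $\vee$ exchanged. ∎

## Appendix D: Proof of Theorem 3.2

Here $1\ll\beta_n\asymp n/h\ll\sqrt n$. Put $X_\theta(u)=Q_\theta(1-u)$ and
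$$
T_\theta(u)=\sum_i|X_\theta(u_i)-X(v_i)|,
$$
so that $A_\theta(s)=\mathbb P(T_\theta(U)\le s)$.

**(i) Changing the parameter shifts the cost.** We claim that for every $\eta>0$ there is $\eta'>0$ for which the following holds with high probability. Whenever $|\theta-\theta_0|\le\delta$, $\beta_n^{-1}\le\delta\le\eta'$ and $T(u)\wedge T_\theta(u)\le2r$,
$$
|T_\theta(u)-T(u)|\le Cn\delta. \tag{14}
$$
If also $D(u)\le\eta'\delta$, then
$$
\big|T_\theta(u)-T(u)-n\|\theta-\theta_0\|_W\big|\le\eta n\delta . \tag{15}
$$

Fix $p\in(1,\alpha)$. By (A2), $\log\log(3+Q_\theta(u))$ is Lipschitz in $\theta$ near $\theta_0$, uniformly in $u$. Integrating (A2) along a segment therefore gives, for small $\delta$,
$$
|X_\theta-X|\le C\delta\,(1+X_\theta\wedge X)^p .
$$
Write $\Delta_i=X_\theta(u_i)-X(u_i)$. The condition $T\wedge T_\theta\le2r$ implies $X_\theta(u_i)\wedge X(u_i)\le X(v_i)+s_i$, with $s_i\ge0$ and $\sum s_i\le2r$. Hence, for any index set $I$,
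$$
\sum_{i\in I}|\Delta_i|\le C\delta\Big\{\sum_{i\in I}(1+X(v_i))^p+r^p\Big\}.
$$
We have $r^p=o(n)$, and $P_{\theta_0}$ has a finite $p$-th moment. The law of large numbers gives (14). It also shows that, for small $b>0$, the indices with $i/n\notin[b,1-b]$ contribute at most $\eta n\delta/4$ to $|T_\theta-T|$. The same bound holds for the corresponding part of the integral $n\|\theta-\theta_0\|_W$.

For the remaining indices, put $e_i=X(u_i)-X(v_i)$. Then
$$
\big||\Delta_i+e_i|-|e_i|-|\Delta_i|\big|\le2|e_i|.
$$
Since $\beta_n\ll\sqrt n$, we have $D(v)\le\eta'/\beta_n$ with high probability. The function $X$ is Lipschitz on $[b/2,1-b/2]$, so $|e_i|\le C_b\eta'\delta$. By (A2), uniformly over these indices as $\eta'\to0$,
$$
\Delta_i=(\theta-\theta_0)^T\nabla_\theta Q_{\theta_0}(1-i/n)+o(\delta).
$$
Taking $\eta'$ small and passing from the Riemann sum to the integral proves (15).

**(ii) Local limit.** By (14) and (15),
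$$
A(r'-n\|\theta-\theta_0\|_W-\eta n\delta)-\mathcal E\le A_\theta(r')\le A(r'-n\|\theta-\theta_0\|_W+\eta n\delta)+\mathcal E, \tag{16}
$$
where $\mathcal E=\mathbb P(T\le r'+Cn\delta,\ D>\eta'\delta)$. Apply (11) with $a=1$, and then (8). Since $n\delta\ge n/\beta_n\gg\beta_n$, for large $n$ we get
$$
\frac{\mathcal E}{A(r')}\le\frac C{p_n}\exp\{-n\eta'^2\delta^2/2+C\beta_n\delta\}\le\frac C{p_n}\exp\{-n\eta'^2\delta^2/4\}. \tag{17}
$$
Take $\delta=R/\beta_n$ with $R\ge1$ fixed. The right side of (17) tends to 0 in probability. Apply (7) to (16) and let $\eta\to0$. This gives
$$
\sup_{|t|\le R}\left|\frac{A_{\theta_0+t/\beta_n}(r')}{A(r')}-e^{-\|t\|_W}\right|\overset p\to0 . \tag{18}
$$

**(iii) Domination.** Take $\eta=\frac12\min_{|t|=1}\|t\|_W$ and $\delta=|\theta-\theta_0|\vee\beta_n^{-1}$. Then (8), (16) and (17) give, uniformly on $|\theta-\theta_0|\le\eta'$,
$$
A_\theta(r')/A(r')\le O_p(1)\,e^{-c\beta_n|\theta-\theta_0|}. \tag{19}
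$$

Now let $|\theta-\theta_0|>\eta'$. An accepted sample is within $o_p(1)$ of $P_{\theta_0}$ in $\mathcal W_1$. As $f$ is bounded, it is also within $o_p(1)$ in Kolmogorov distance. By (A3) and the DKW inequality, $A_\theta(r')\le2e^{-cn}$ uniformly, with high probability. Since $A(r')\ge e^{-C\ell}$ and $\ell,\beta_n=o(n)$, the bound (19) extends to all of $\Theta$.

Together, (18) and (19) give the uniform limit. Substituting $t=\beta_n(\theta-\theta_0)$ in $m_k$ and using dominated convergence gives the limit of $m_k$ and the convergence in total variation. If $\theta_0\notin\Theta_k$, the compact set $\Theta_k$ is at a positive distance from $\theta_0$, and (19) gives the last assertion. ∎

## Appendix E: Proofs of Theorem 3.3 and the Corollaries

*Proof of Theorem 3.3.* Write $\mathrm{LR}_\theta(z)=\prod_if_\theta(z_i)/f(z_i)$. Then
$$
A_\theta(r')/A(r')=\mathbb E\{\mathrm{LR}_\theta(z)\mid T\le r'\}.
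$$
For $|\theta-\theta_0|\le R/\sqrt n$, Assumption (A4) gives
$$
|\log\mathrm{LR}_\theta(z)-\log\mathrm{LR}_\theta(y)|\le CR\,T^\circ/\sqrt n . \tag{20}
$$
By Jensen's inequality, it suffices to prove that
$$
\mathbb E\{e^{CRT^\circ/\sqrt n}\mid T\le r'\}\overset p\to1. \tag{21}
$$
If $r'=o_p(\sqrt n)$, this follows from $T^\circ\le T$. Passing to subsequences, we may therefore assume $r\to\infty$. We then also have $\ell\to\infty$ and $h\ll\sqrt n$. By (12) and (8), with high probability, for all $x\ge0$,
$$
\mathbb P(T^\circ>2b_n+2x\sqrt n\mid T\le r')\le Cp_n^{-1}e^{-cx\sqrt n/h}.
$$
Integrating this bound shows that the expectation in (21) is at most $e^{2CRb_n/\sqrt n}\{1+o_p(1)\}$. Since $E_yb_n/\sqrt n\le Ca$ and $a$ is arbitrary, (21) follows. ∎

*Proof of Corollary 3.4.* By (A4), $f_\theta/f=e^{g}/\int e^gf$ for a function $g$ with $|g(x)|\le C|\theta-\theta_0|\log(1+x)$. Hence
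$$
\int(f_\theta/f)^2f=1+O(|\theta-\theta_0|^2).
$$
The second moments of $\mathrm{LR}_\theta(y)$ are thus uniformly bounded over $M_2$. So the exact Bayes factor of $M_2$ against $M_1$ is $O_p(1)$, and by contiguity it suffices to treat data from $M_1$.

Suppose first that $\log(1/q_n)=o(n)$, and choose $\varepsilon_n$ with $L_n=\log(1/q_n)$. The two conditions on $q_n$ are equivalent to $\varepsilon_n\gg\varepsilon_n^*$ and $\varepsilon_n\ll\varepsilon_n^*$, respectively. Apply Theorem 3.1 together with Theorem 3.2 or Theorem 3.3. For each $u>0$, the overall acceptance probability at tolerance $u\varepsilon_n$ is
$$
\exp\{-(u^{-\alpha}+o_p(1))L_n\}.
$$
By monotonicity, $\hat\varepsilon_n/\varepsilon_n\overset p\to1$. Part 1 now follows from Theorem 3.2, since $\beta_n/\sqrt n\to0$. Part 2 follows from Theorem 3.3.

Along a subsequence with $\log(1/q_n)\ge cn$, Theorem 3.1 gives $\hat\varepsilon_n\le n^{-3/4}$ with high probability. Part 2 then follows directly from (20) and $T^\circ\le T$.

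For part 3, (A1) implies $\int_0^\infty\{F(1-F)\}^{1/2}dx/x<\infty$. Under this condition, the empirical process converges in law in $L^1(dx/x)$ (del Barrio et al., 1999, Theorem 2.1, applied to $\log y_i$). The Wasserstein distance between the logarithms is the $L^1(dx/x)$ distance between the empirical distribution functions.

By (10), for each $\eta>0$ the acceptance probability under $M_1$ at tolerance $\eta/\sqrt n$ is bounded away from 0 in probability. Since $q_n\to0$, we get $\sqrt n\,\hat\varepsilon_n\overset p\to0$. Every accepted sample has $T^\circ\le n\hat\varepsilon_n$, because $1/(1+x)\le1/x$. The bound (20) completes the proof. ∎

*Proof of Corollary 3.5.* Put $a'=a-d_*(1-1/\alpha)$ and choose $\varepsilon_n$ with $L_n=a'\log n$. Then $\varepsilon_n\asymp n^{1/\alpha-1}(\log n)^{-1/\alpha}$, which is in the range of Theorem 3.2, and $\beta_n$ has the stated order. By Theorems 3.1 and 3.2, the overall acceptance probability at tolerance $u\varepsilon_n$ is
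$$
n^{-a'u^{-\alpha}-d_*(1-1/\alpha)+o_p(1)}.
$$
Monotonicity gives $\hat\varepsilon_n/\varepsilon_n\overset p\to1$, so Theorem 3.2 applies. ∎

## References

Ahlswede, R. and Daykin, D. E. (1978). An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete*, 43.

Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019). Approximate Bayesian computation with the Wasserstein distance. *J. R. Stat. Soc. B*, 81.

del Barrio, E., Giné, E. and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.*, 27.

Dereich, S. and Lifshits, M. A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.*, 33.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, 23.

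Drovandi, C. and Frazier, D. T. (2022). A comparison of likelihood-free methods with and without summary statistics. *Stat. Comput.*, 32.

Frazier, D. T., Martin, G. M., Robert, C. P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika*, 105.

Grazian, C. (2024). Approximate Bayesian computation with statistical distances for model selection. arXiv:2410.21603.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.*, 10.

Lawless, C., Robert, C. P., Rousseau, J. and Ryder, R. J. (2023). Asymptotics of approximate Bayesian computation when summary statistics converge at heterogeneous rates. arXiv:2311.10080.

Legramanti, S., Durante, D. and Alquier, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. *Ann. Statist.*, 53.

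Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18.

Miller, J. W. and Dunson, D. B. (2019). Robust Bayesian inference via coarsening. *J. Amer. Statist. Assoc.*, 114.
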